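# Pointers versus Labels in the Loading Problem for Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive neural network receives information through the labels of a graph and through its pointers. We ask whether the choice between these two channels affects the existence of suboptimal local minima, and we show that it does.

When strings are written in the pointers, one obtains a second-order recurrent network. For every training set and every sigmoid, all its local minima have zero error once the number of hidden units reaches the largest *k*-child generation number. This bound cannot be lowered by one. When strings are written in the labels, a tanh network can have suboptimal local minima at every width, even under the hypotheses of the main theorem of Gori and Sperduti (2005). For general acyclic graphs, we characterize the topologies on which wide networks are free of suboptimal local minima for all labels and all sigmoids.

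*Key words:* Recursive Neural Networks, Second-Order Networks, Loading Problem, Local Minima.

## 1 Introduction

A string can be presented to a recursive network in two ways. Each symbol can be the label of a vertex in a chain, which gives the usual first-order recurrent network. Each symbol can also select the pointer that joins its vertex to the preceding one, which gives the second-order network used in grammatical inference (Giles et al., 1992). The two graphs carry the same information. Do they lead to the same kind of error surface?

The question is suggested by Gori and Sperduti (2005), who count the distinct subgraphs reached by each pointer. From these counts they derive a width at which the state matrices should have full rank with probability one, and they conclude that suboptimal local minima are absent. However, a statement about almost all weights need not hold at any local minimum. One has to understand the weights at which the rank drops.

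We show that such weights obey additional constraints, indexed by paths in the training graphs. These constraints distinguish different sequences of pointers exactly, but involve the labels only through weighted sums. This asymmetry answers the question.

### 1.1 Outline of the results

Let $N$ be the number of distinct subgraphs in the training set. Let $N^*\le N-1$ be the largest number of them reached by a single pointer.

i) With $N^*$ hidden units, every local minimum satisfies a *path equation* for each deepest path of the examples that are not yet fitted. With $N-1$ units it satisfies one for every path (Theorems 4.1 and 4.2).

ii) Consequently, second-order networks with at least $N^*$ units have no suboptimal local minima on any set of strings. The same holds, with high probability, for deep trees whose children are ordered at random (Theorems 5.1 and 5.2, Corollary 5.1).

iii) A peeling condition on the shapes of the graphs is necessary and sufficient for width to remove suboptimal local minima for all labels and sigmoids (Theorem 5.3).

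iv) Neither bound on the width can be lowered by one (Theorem 5.4).

v) There are at most 34 binary strings on which a first-order tanh network has a suboptimal local minimum at every width (Theorem 5.5).

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 proves the path equations, and Section 5 gives their consequences and the negative results. Section 6 concludes.

## 2 Earlier studies on local minima

Gori and Tesi (1992) excluded suboptimal minima for linearly separable patterns by using the signs of the delta errors. Bianchini et al. (1994) gave sufficient conditions for recurrent networks, and showed how feedforward examples of local minima carry over to them. For graphs, Frasconi et al. (1997, 2000) introduced a topological index and conditions on the labels, and argued that structured representations are easier to learn than flat ones. Gori and Sperduti (2005) refined the index to their *reduction pointer*.

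Arguments based on generic rank have since been reexamined for vector inputs. Ding et al. (2019) disproved the claim of Yu and Chen (1995) that one hidden unit per example removes all suboptimal minima. Petzka and Sminchisescu (2021) constructed such minima in deep and wide networks. The positive results therefore come with qualifications. They concern nondegenerate critical points (Nguyen and Hein, 2017), non-increasing paths (Petzka and Sminchisescu, 2021), linear networks (Laurent and von Brecht, 2018), or special activations with a regularizer (Liang et al., 2019). For nonlinear recurrent networks there are guarantees on training from suitable random initializations, at large polynomial or infinite width (Allen-Zhu et al., 2019; Agazzi et al., 2023). We know of no earlier valid theorem that covers all local minima of an unregularized sigmoidal recurrent network on every set of strings.

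Several of our tools are borrowed. Perturbing a local minimum within the null space of the hidden states is a technique developed in general form by Kawaguchi et al. (2019). Isolating a word by a chain of matrix units recalls the staircase argument for polynomial identities (Amitsur and Levitzki, 1950). Our negative results use the unit replication of Fukumizu and Amari (2000). As in Ding et al. (2019), they fix the weights first and choose the residuals afterwards.

## 3 Recursive networks on the minimal DOAG

The examples are $L$ distinct directed ordered acyclic graphs (DOAGs), each with a supersource. A vertex $v$ has a label $u_v\in\mathbb R^m$ and at most one child for each pointer $k=1,\dots,o$. Biases are included by assuming that some linear form equals 1 on all labels. This holds for one-hot labels and for labels with a constant component.

Merging equal subgraphs gives the *minimal DOAG*, with vertex set $V$. Its size $N=|V|$ is the *generation number*. The examples form a subset $T\subseteq V$ and have classes $\tau_t=\pm1$. Let $W_k$ be the set of $k$-th children. Then $N_k=|W_k|$ is the *$k$-child generation number*, and $N^*=\max_kN_k$.

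The *height* of a vertex is the length of the longest path leaving it. For a word $p=k_1\cdots k_h$, we write $tp$ for the vertex reached from $t$ by following these pointers, if it exists.

Put $P_k(v,w)=1$ if $w$ is the $k$-th child of $v$, and $P_k(v,w)=0$ otherwise. A network with $n\ge1$ hidden units and weights $\omega=(A_1,\dots,A_o,B,C,c)$ computes

$$
z_v=\sum_{k,w}P_k(v,w)A_kx_w+Bu_v,\qquad x_v=\sigma(z_v),\qquad s_t=Cx_t+c. \tag{1}
$$

A *sigmoid* is a smooth odd function $\sigma$ with $\sigma'>0$ and limits $\pm1$.

We use the threshold-LMS error (Sontag and Sussmann, 1989), with targets $-1<y^-<y^+<1$ and example weights $w_t>0$:

$$
E=\sum_{t\in T}\ell_t(s_t),\qquad \ell_t(s)=w_t\,\beta_{\tau_t}\big(\sigma(s)-y^{\tau_t}\big).
$$

The $C^1$ function $\beta_+$ vanishes on $[0,\infty)$ and has negative derivative elsewhere. The function $\beta_-$ satisfies the mirror conditions. The *quadratic cost* has $y^\pm=\pm1/2$ and $\beta_\pm(\alpha)=\alpha^2$ on the penalized side. Its example weights are 1 unless we say otherwise.

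Let $e\in\mathbb R^V$ be the row vector with $e_t=\ell_t'(s_t)$ on $T$ and zero elsewhere. Then

$$
\tau_te_t\le0,\quad\text{with equality if and only if }\ell_t(s_t)=0. \tag{2}
$$

Let $X$ and $U$ be the matrices with rows $x_v$ and $u_v$. For each unit $i$, put $D_i=\operatorname{diag}_v\sigma'(z_{v,i})$ and define the row vector $\delta_i=(\partial E/\partial z_{v,i})_v$. Backpropagation through structure (Goller and Küchler, 1996) reads

$$
\delta_i=\Big(C_ie+\sum_{k,l}(A_k)_{li}\,\delta_lP_k\Big)D_i. \tag{3}
$$

The gradients with respect to row $i$ of $A_k$, row $i$ of $B$, $C$ and $c$ are, respectively,

$$
\delta_iP_kX,\qquad \delta_iU,\qquad eX,\qquad e\mathbf 1. \tag{4}
$$

Local minima are taken at finite weights and need not be strict. We call a problem *unimodal* if every local minimum has $E=0$.

## 4 The loading problem at rank-deficient weights

In this section the $P_k$ may have arbitrary real entries, provided that their nonzero entries together form an acyclic graph. The $\ell_t$ may be any $C^1$ functions.

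**Definition 4.1** *For a word $p=k_1\cdots k_h$ and hidden units $i_0,\dots,i_h$, put*

$$
\nu_p=eD_{i_0}P_{k_1}D_{i_1}\cdots P_{k_h}D_{i_h}.
$$

*The corresponding path equation is $\nu_pU=0$.*

Each delta vector is a linear combination of such products, over all words. Our aim is to separate the terms. Define

$$
K_k=\{\eta\in\mathbb R^n:\eta\cdot x_w=0\ \text{for all }w\in W_k\},\qquad
Z_k=\{\mu:\operatorname{supp}\mu\subseteq W_k,\ \mu X=0\}.
$$

These are the two null spaces of an $N_k\times n$ matrix, so

$$
\dim K_k-\dim Z_k=n-N_k. \tag{5}
$$

Call $Y=(Y_1,\dots,Y_o)$ *silent* if every row of $Y_k$ lies in $K_k$. By induction on height, replacing $A_k$ by $A_k+Y_k$ changes no $z_v$ and no $x_v$.

**Lemma 4.1** *Let $\omega$ be a local minimum.*

*(a) If $Y$ is silent and $X\eta=0$, then $(A+Y,B,C+\eta^{\mathsf T},c)$ is a critical point.*

*(b) There is a vector $C^*\ne0$ with the following property. For every silent $Y$, the solution $\delta(Y)$ of (3) with $A+Y,C^*$ in place of $A,C$ satisfies $\delta_i(Y)U=0$ and $\delta_i(Y)P_k\in Z_k$ for all $i,k$.*

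**Proof:** The weights in (a) form an affine space on which $E,e,X$ and the $D_i$ are constant. Its points near $\omega$ are therefore local minima. By (3) and acyclicity, the gradient is a polynomial on this space. It vanishes on an open subset, hence everywhere.

If $C\neq0$, part (b) follows with $C^*=C$. If $C=0$, all nearby points $(A',B',0,c)$ are local minima with the same $e$. Thus $eX(A',B')=0$ near $(A,B)$. The gradient of the first component of this function is given by (3) and (4) with $C^*=(1,0,\dots,0)$. It vanishes for small silent $Y$ and, being polynomial, for all silent $Y$. □

The first theorem rests on (5). Each level at which a pointer can interfere with a chosen word adds a dimension to $Z_k$. It therefore adds a dimension to $K_k$, which we use to remove the interference.

**Theorem 4.1** *(Deepest paths) Let $n\ge N^*$, and let $\omega$ be a local minimum with $e\ne0$. Let $h$ be the largest height in $\operatorname{supp}e$. For every word $p$ of length $h$, there are units $i_0,\dots,i_h$ such that $\nu_pU=0$.*

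**Proof:** Take $\delta(Y)$ from Lemma 4.1(b). Let $\Pi_j$ be the coordinate projection onto the vertices of height $h-j$.

*Leading terms.* The entries of $\delta(Y)$ vanish above height $h$. At height $h-j$ they are polynomials of degree at most $j$ on the space of silent $Y$. Let $\delta_i^{[j]}$ be the homogeneous part of degree $j$ of $\delta_i(Y)\Pi_j$. Equation (3) gives

$$
\delta_i^{[0]}=C_i^*e\Pi_0D_i,\qquad
\delta_i^{[j]}=\sum_{k,l}(Y_k)_{li}\,\delta_l^{[j-1]}P_k\Pi_jD_i\quad(1\le j\le h). \tag{6}
$$

Taking the part of degree $h$ in $\delta_i(Y)U=0$ gives $\delta_i^{[h]}U=0$.

*Active levels.* Call $(k,j)$ *active* if $\delta_l^{[j-1]}P_k\Pi_j$ is a nonzero polynomial for some $l$. We claim that each pointer $k$ has at most $\dim K_k$ active levels.

Every coefficient of the polynomial $\delta_l(Y)P_k$ lies in $Z_k$. A coefficient of degree $j-1$ is supported at heights at most $h-j$. Its component at height $h-j$ is the corresponding coefficient of $\delta_l^{[j-1]}P_k\Pi_j$. Each active level $j$ thus supplies a vector of $Z_k$ whose support has largest height exactly $h-j$. These vectors are independent, and (5) proves the claim.

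*Isolating the word.* Write $p=k_1\cdots k_h$. Let $q\le h$ be maximal such that $(k_j,j)$ is active for all $1\le j\le q$. For $j=q,q-1,\dots,1$, choose $\eta_j\in K_{k_j}$ and a unit $i_j$ such that

$$
\eta_j(i_j)=1,\qquad \eta_j(i_{j'})=0\ \text{ whenever } j<j'\le q \text{ and } (k_j,j')\text{ is active}. \tag{7}
$$

Since $(k_j,j)$ is itself active, there are fewer than $\dim K_{k_j}$ vanishing conditions. They have a nonzero solution, and we take $i_j$ in its support and rescale. Finally, choose $i_0$ with $C^*_{i_0}\ne0$.

Introduce variables $\varepsilon_1,\dots,\varepsilon_q$. Starting from $Y=0$, add $\varepsilon_j\eta_j$ to row $i_{j-1}$ of $Y_{k_j}$, for each $j\le q$. This $Y$ is silent, and for $1\le j\le q$ equation (6) becomes

$$
\delta_{i_j}^{[j]}=\sum_{r=1}^q\varepsilon_r\,\eta_r(i_j)\,\delta_{i_{r-1}}^{[j-1]}P_{k_r}\Pi_jD_{i_j}.
$$

A term with $r<j$ vanishes, either because $(k_r,j)$ is inactive or by (7). A term with $r>j$ does not contribute to the monomial $\varepsilon_1\cdots\varepsilon_j$. By induction, the coefficient of this monomial in $\delta^{[j]}_{i_j}$ is

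$$
C^*_{i_0}\,e\Pi_0D_{i_0}P_{k_1}\Pi_1D_{i_1}\cdots P_{k_j}\Pi_jD_{i_j}. \tag{8}
$$

Take $j=q$. If $q=h$, the vector (8) is annihilated by $U$. If $q<h$, it is annihilated by $P_{k_{q+1}}\Pi_{q+1}$, and we choose the remaining units arbitrarily. In both cases the product (8), continued to $j=h$, is annihilated by $U$.

A path of length $h$ from $\operatorname{supp}e$ must visit the heights $h,h-1,\dots,0$. The projections can therefore be omitted from this product, which equals $C^*_{i_0}\nu_p$. □

With more units we obtain the equations for all words, and the units no longer depend on the word.

**Theorem 4.2** *(All paths) Let $n\ge N-1$, and let $\omega$ be a local minimum. There is a single sequence of units $i_0,i_1,\dots$ for which $\nu_pU=0$ for every word $p$.*

**Proof:** We may assume $e\ne0$. Put $d=n-\operatorname{rank}X$ and $Z=\{\mu:\mu X=0\}$. Then $e\in Z$ and $\dim Z\le d+1$.

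Suppose first that $d=0$, so that $e$ spans $Z$. Take $\delta=\delta(0)$ from Lemma 4.1(b). Each $\delta_iP_k$ lies in $Z$ and is supported strictly below the largest height in $\operatorname{supp}e$. It is therefore zero, and (3) gives $\delta_i=C_i^*eD_i$. Choose $i_0$ with $C^*_{i_0}\neq0$. Then $eD_{i_0}U=0$ and $eD_{i_0}P_k=0$ for all $k$, which proves all the equations.

Now let $d\ge1$. Number the units so that the first $d$ columns of $X$ are combinations of the other columns. By Lemma 4.1(a), we can prescribe the first $d$ columns of every $A_k$ and the first $d$ entries of $C$ arbitrarily. Compensating in the other columns gives a critical point with the same $e,X,D_i$. Put $i_j=\min(j+1,d)$.

Let $p=k_1\cdots k_h$ with $h<d$. Prescribe $C_1=1$ and $(A_{k_j})_{j,j+1}=1$ for $j\le h$, and set all other prescribed entries to zero. Equation (3) gives $\delta_{h+1}=\nu_p$.

For $h=d$, use this prescription for $p'=k_1\cdots k_{d-1}$, but set $(A_{k_d})_{dd}=\varepsilon$. Then

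$$
\delta_d=\sum_{r\ge0}\varepsilon^r\nu_{p'}(P_{k_d}D_d)^r,
$$

a finite sum in which the coefficient of $\varepsilon$ is $\nu_p$. By (4), we have shown that

$$
\nu_pU=0\quad\text{and}\quad\nu_pP_k\in Z\qquad\text{for all }k\text{ and all }|p|\le d.
$$

For a word of length $d+1$, the $d+2$ vectors

$$
e,\quad \nu_\emptyset P_{k_1},\quad\nu_{k_1}P_{k_2},\quad\dots,\quad\nu_{k_1\cdots k_d}P_{k_{d+1}}
$$

thus lie in $Z$. If the last were nonzero, all would be nonzero, and the largest heights in their supports would strictly decrease. They would then be independent, contradicting $\dim Z\le d+1$. Hence $\nu_p=0$ whenever $|p|>d$. □

## 5 Information in the pointers and in the labels

### 5.1 Unimodal problems

The following condition is in the spirit of decision lists (Rivest, 1987) and of the target-pure equations of Gori and Sperduti.

**Definition 5.1** *A word $p$ separates a set $S\subseteq T$ if there is a linear form $\theta$ such that $\tau_t\theta(u_{tp})\ge0$ for every $t\in S$ for which $tp$ exists, with strict inequality at least once.*

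*The training set is path-separable if every nonempty $S\subseteq T$ is separated by some word. It is deeply separable if the length of that word can always be taken equal to the largest height in $S$.*

In particular, $p$ separates $S$ if it occurs in some member of $S$, and only in members of one class. One takes for $\theta$ the bias form or its negative.

**Theorem 5.1** *For every sigmoid and threshold-LMS error, the problem is unimodal if the training set is deeply separable and $n\ge N^*$, or if it is path-separable and $n\ge N-1$.*

**Proof:** At a local minimum with $E>0$, the set $S=\operatorname{supp}e$ is nonempty by (2). Choose a separating word $p$ as in the hypothesis. Theorem 4.1 or 4.2 gives

$$
\sum_{t\in S:\ tp\text{ exists}}e_t\,g_t\,u_{tp}=0,
$$

where each $g_t$ is a product of values of $\sigma'$ and is therefore positive. Apply $\theta$. By (2), every term is nonpositive and one is negative, a contradiction. □

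A *second-order network* reads a sequence $u_1,u_2,\dots$ of vectors in $\mathbb R^m$ by

$$
x_0=0,\qquad x_j=\sigma\Big(\sum_{k=1}^m u_{j,k}A_kx_{j-1}+Bu_j\Big).
$$

This is (1) on the set of distinct nonempty prefixes. If $w$ is $v$ without its last input, then $P_k(v,w)$ is the $k$-th component of that input.

For one-hot symbols the recursion is $x_{wk}=\sigma(A_kx_w+b_k)$, so each symbol is a pointer. In this case $N_k$ counts the distinct nonempty prefixes that are followed by the symbol $k$.

**Theorem 5.2** *(Second-order networks) Fix any sigmoid and threshold-LMS error.*

*(a) For any distinct nonempty strings, any classes, and $n\ge N^*$, zero error is attainable and every local minimum attains it.*

*(b) For real input sequences and $n\ge N-1$, the problem is unimodal provided that, for each length $h$, the tensors $u_h\otimes\dots\otimes u_1$ of the examples of that length are linearly independent.*

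**Proof:** (a) Given $S$, take a longest string $a_1\cdots a_h$ in it. The word $a_h\cdots a_2$ leads from this string to the label $a_1$. Any member of $S$ with the same property has $a_1\cdots a_h$ as a suffix, and hence equals it. The training set is therefore deeply separable, and Theorem 5.1 applies.

To attain zero error, choose states $x_v\in(-1,1)^n$ in general position, with the first coordinate of $x_t$ having sign $\tau_t$. Assign the state zero to the empty string. Since $N_k\le n$, the equations $A_kx_w+b_k=\sigma^{-1}(x_{wk})$, for $wk\in V$, are solvable. A large output weight on the first unit then gives $E=0$.

(b) Suppose $e\neq0$ at a local minimum, and let $h$ be the largest length in $\operatorname{supp}e$. In Theorem 4.2 the units do not depend on the word. The equations for the words of length $h-1$ therefore combine into

$$
\sum_{|t|=h}e_tg_t\,u_{t,h}\otimes\dots\otimes u_{t,1}=0,\qquad g_t>0.
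$$

This contradicts independence. □

The hypothesis of (b) holds for almost all inputs whenever there are at most $m^h$ examples of each length $h$, because product tensors span the tensor space. In both parts, the conclusion $e=0$ does not depend on the signs of the residuals. It therefore holds also for the squared error with arbitrary real targets.

**Corollary 5.1** *Take $L$ binary trees, each with at most $M$ vertices and height at least $h$. Independently at every vertex, exchange the two pointers with probability $1/2$. With probability at least $1-L^2M2^{-h}$, the resulting problem is unimodal for all labels, all classes, all sigmoids, and all $n\ge N^*$.*

**Proof:** Fix a deepest vertex in each tree. Its address becomes a uniform word of length at least $h$, independent of the other trees. A given other tree contains that word with probability at most $M2^{-h}$. With the stated probability, each of these words occurs only in its own tree. The training set is then deeply separable. □

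### 5.2 Necessity of the conditions

We need three lemmas for constructing local minima. Put

$$
\Phi=[P_1X,\dots,P_oX,U],
$$

and write $\phi_v$ for row $v$ of $\Phi$, viewed as a column vector. Pointers that never occur are omitted, since $E$ does not depend on their weights. Dots denote derivatives along a line in weight space.

**Lemma 5.1** *(Replication) Consider a one-unit network with weights $(a_1,\dots,a_o,B,C,c)$, and suppose that each $\ell_t$ is smooth near $s_t$. Assume that:*

*(a) $e\mathbf 1=0$, $eX=0$, and $\nu_p\Phi=0$ for every word $p$;*

*(b) the Hessian of $E$ is positive definite;*

*(c) $Q=\sum_v\delta_v\dfrac{\sigma''(z_v)}{\sigma'(z_v)}\phi_v\phi_v^{\mathsf T}$ is positive definite.*

*Then at every width there is a local minimum with the same error and with all output weights equal to $C/n$.*

**Proof:** At width $n$, write row $i$ of $A_k$ as $(a_{k,i}/n)\mathbf 1^{\mathsf T}$ plus a vector with zero sum. Write the output weights as $(\bar C/n)\mathbf 1^{\mathsf T}$ plus a vector with zero sum. Collect all the zero-sum parts in $Y$. The remaining coordinates are

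$$
\zeta=(\theta_1,\dots,\theta_n,\bar C,c),\qquad \theta_i=(a_{1,i},\dots,a_{o,i},B_i).
$$

Let $\zeta^*$ give each of these coordinates its one-unit value.

At $(\zeta^*,Y)$, for any $Y$, every unit has the states of the one-unit network, so the error is unchanged. Each $\delta_i$ is a linear combination of the $\nu_p$, so the gradient vanishes by (a).

It suffices to show that the Hessian in $\zeta$ is positive definite at $(\zeta^*,0)$. Then $E(\cdot,Y)$ is convex on a fixed ball around its critical point $\zeta^*$ for all small $Y$, and $(\zeta^*,0)$ is a local minimum.

This Hessian is invariant under permutations of the units. It therefore splits over two complementary subspaces. On the first, all $\dot\theta_i$ are equal, and it is the Hessian in (b).

On the second, $\sum_i\dot\theta_i=0$ and $\bar C,c$ are fixed. At $Y=0$, the units and the output read only the mean states $\bar x_v$. By induction on height, $\dot{\bar x}_v=0$ and

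$$
\ddot{\bar x}_v=\sigma'(z_v)\sum_{k,w}a_kP_k(v,w)\ddot{\bar x}_w+\frac{\sigma''(z_v)}n\sum_i(\dot\theta_i\cdot\phi_v)^2 .
$$

In the one-unit network, $\partial E/\partial x_v=\delta_v/\sigma'(z_v)$. Hence $\ddot E=\frac1n\sum_i\dot\theta_i^{\mathsf T}Q\dot\theta_i$, which is positive definite by (c). □

**Lemma 5.2** *(Curvature) Use the quadratic cost and fix the weights. Compute the numbers $z_{v,i}$ and $s_t$ with the identity in place of $\sigma$. Suppose that their absolute values are distinct and lie in $(0,1/2)$. Prescribe positive values of $\sigma'$ at these points, thereby determining $e$ and $\delta$.*

*Suppose that no $\delta_{v,i}$ vanishes, that $\Phi$ has independent columns, and that the vectors $(x_t,1)$ span $\mathbb R^{n+1}$. Then there is a sigmoid that fixes these points, has the prescribed derivatives, and makes the Hessian of $E$ positive definite. For $n=1$, it also makes $Q$ positive definite.*

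**Proof:** For $\Lambda>0$, prescribe also

$$
\sigma''(s_t)=0,\qquad \sigma''(z_{v,i})=\Lambda\,\sigma'(z_{v,i})/\delta_{v,i}.
$$

Such a sigmoid exists. Its derivative need only be a positive even smooth function with prescribed values and slopes at finitely many points, and prescribed positive integrals over the intervals they delimit.

The coefficient of $\sigma''(z_{v,i})$ in $\ddot E$ is $\delta_{v,i}\dot z_{v,i}^2/\sigma'(z_{v,i})$. Thus

$$
\ddot E=H_0+\Lambda\sum_{v,i}\dot z_{v,i}^2,
$$

where the quadratic form $H_0$ and the linear forms $\dot z_{v,i}$ do not depend on $\Lambda$.

If all $\dot z_{v,i}$ vanish, then $\dot X=0$, and the independence of the columns of $\Phi$ gives $\dot A=\dot B=0$. On this subspace,

$$
H_0=\sum_t2\sigma'(s_t)^2(\dot Cx_t+\dot c)^2,
$$

which is positive definite. The whole Hessian is therefore positive definite for large $\Lambda$. For $n=1$ we have $Q=\Lambda\Phi^{\mathsf T}\Phi$. □

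**Lemma 5.3** *If a one-unit network gives distinct states to the $L$ examples, then zero error is attainable for every $n\ge L$.*

**Proof:** Keep this unit, and choose $L-1$ thresholds $\vartheta_j$ separating its consecutive net inputs $z_t$. Further units, reading only this unit and the labels, can compute $\sigma(\kappa(z_t-\vartheta_j))$. As $\kappa\to\infty$ they tend to step functions which, together with the constant, form a basis of $\mathbb R^T$. For large $\kappa$, all values of $(s_t)_t$ are therefore attainable. □

**Definition 5.2** *The skeleton of an example $t$ is the finite prefix-closed set of words $p$ for which $tp$ exists. Let $\mathcal F$ be a finite family of pairs $(\Gamma,\tau)$, each consisting of a skeleton and a class. A training set follows $\mathcal F$ if the pair of every example belongs to $\mathcal F$.*

*The family is peelable if, for every nonempty subfamily, some word occurs in that subfamily and occurs there in one class only.*

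Peelability is tested by repeatedly finding such a word and deleting the members that contain it. The family is peelable exactly when this process empties it.

**Theorem 5.3** *(Dichotomy) Let $\mathcal F$ be a finite family as above.*

*(a) If $\mathcal F$ is peelable, every training set that follows it is unimodal for every sigmoid and every $n\ge N-1$.*

*(b) Otherwise, there are a training set of trees that follows $\mathcal F$ and a sigmoid for which the quadratic cost has a local minimum with $E>0$ at every width, although zero error is attainable for $n\ge L$.*

**Proof:** In case (a) the training set is path-separable, so Theorem 5.1 applies.

For (b), pass to a nonempty subfamily in which every word that occurs does so in both classes. Use one unit with all $a_k=1$, labels of the form $(u,1)$, and $B=(1,0)$. With the identity as activation, the states of a tree can be prescribed freely. At each vertex, take $u$ to be its state minus the sum of its children's states.

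For each pair $(\Gamma,\tau)$, take $|\Gamma|+1$ trees with this skeleton and class. Choose their state vectors in $\mathbb R^\Gamma$ as the vertices of a simplex with the origin in its interior. Let $\kappa_t>0$ be the barycentric coordinates of the origin. Every component of $\phi_{tp}$ except the bias is linear in the state vector. Summing over these trees gives

$$
\sum_t\kappa_tx_t=0,\qquad \sum_t\kappa_t\phi_{tp}=(0,\dots,0,1)^{\mathsf T}\quad(p\in\Gamma). \tag{9}
$$

Take all the simplices small and generic, $C\in(0,1)$ generic, and $c=0$. The numbers $|z_v|,|s_t|$ are then distinct and lie in $(0,1/2)$. In particular, no vertices merge in the minimal DOAG.

For an occurring word $p$, let $\pi_{\tau,p}$ be the reciprocal of the number of pairs of class $\tau$ that contain $p$. Prescribe $\sigma'(s_t)>0$ so that $e_t=-\tau_t\kappa_t\pi_{\tau_t,\emptyset}$. Prescribe also

$$
\sigma'(z_t)=1,\qquad \sigma'(z_{tpk})=\pi_{\tau_t,pk}/\pi_{\tau_t,p}.
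$$

Then $\nu_p(tp)=-\tau_t\kappa_t\pi_{\tau_t,p}$. Each class has total mass 1 in $\nu_p$, and the two classes have opposite signs. Together with (9), this proves condition (a) of Lemma 5.1.

We now check the hypotheses of Lemma 5.2. We have $\delta_{tp}=C\nu_p(tp)\ne0$. The vectors $(x_t,1)$ span $\mathbb R^2$ because the $x_t$ are distinct.

Suppose that a linear form vanishes on all $\phi_v$. By (9), its bias coefficient is zero. At each position of each skeleton, it then defines a linear function on $\mathbb R^\Gamma$ that vanishes on a simplex, hence identically. The state of the vertex itself enters only through its label, so the label coefficient is zero. The coefficients of all occurring pointers must then vanish too. Thus $\Phi$ has independent columns.

Lemmas 5.2 and 5.1 give the local minima, and $E>0$ because $e\ne0$. Lemma 5.3 gives attainability. □

**Theorem 5.4** *(Sharpness) Let $N\ge3$. Take the chains with $1,\dots,N$ vertices and constant label, classified by the parity of their length. This set is deeply separable, has $N^*=N-1$, and can be loaded with one hidden unit. Nevertheless, for some sigmoid, the quadratic cost at width $N-2$ has a strict local minimum with $E>0$.*

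**Proof:** A longest chain in any subset has a path that the others lack, so the set is deeply separable. For any sigmoid, the orbit of 0 under the decreasing map $x\mapsto\sigma(1-x)$ alternates around its fixed point. Hence one unit loads the set.

Let $n=N-2$, and choose distinct $\rho_1,\dots,\rho_n\in(0,1)$. Write

$$
(y-1)\prod_{i=1}^n(y-\rho_i)=\sum_{v=1}^N\lambda_vy^{v-1}.
$$

The $\lambda_v$ are nonzero and alternate in sign. After changing all their signs if necessary, $\tau_v\lambda_v<0$.

Take $A=\operatorname{diag}(\rho_i)$, biases $b_i(1-\rho_i)$, all $C_i=\gamma$, and $c=0$. With the identity as activation, $x_{v,i}=b_i(1-\rho_i^v)$ for $0\le v\le N$. For small generic $b_i,\gamma>0$, the points in Lemma 5.2 are distinct and lie in $(0,1/2)$. Both rank conditions of that lemma follow from the Vandermonde determinant. Moreover,

$$
\sum_v\lambda_v=0,\qquad\sum_v\lambda_vx_{v-1}=0,\qquad\sum_v\lambda_vx_v=0. \tag{10}
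$$

Prescribe $\sigma'(s_v)>0$ so that $e=\lambda$. With $\lambda_{N+1}=0$, prescribe

$$
\sigma'(z_{v,i})=\frac{\kappa\lambda_v}{\gamma\lambda_v+\kappa\rho_i\lambda_{v+1}},
$$

which is positive for small $\kappa>0$. Equation (3) gives $\delta_i=\kappa\lambda$. The point is critical by (4) and (10), and Lemma 5.2 makes it a strict local minimum. □

These chains are strings over a one-letter alphabet, so the bound of Theorem 5.2(a) is also sharp.

### 5.3 An example with binary strings

The sigmoids of Section 5.2 were built for the purpose. We now show that the difference between labels and pointers is already present for tanh. Consider the first-order network

$$
x_{wu}=\tanh(Ax_w+b_u),\qquad u\in\{0,1\}.
$$

**Theorem 5.5** *There are at most 34 strings of the form $0^j1u0$, with classes and positive example weights, for which the quadratic cost of this network has a local minimum with $E>0$ at every width. All output weights at these minima are nonzero, and zero error is attainable for $n\ge34$.*

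**Proof:** Take one unit with $a=1$, $b_0=-1$, $b_1=1$. A nonempty string has nonzero state, whose sign gives its last symbol. The preceding state can then be recovered. Distinct strings therefore have distinct states, and Lemma 5.3 gives attainability.

Let $\xi_j$ be the state of $0^j1$. For a real variable $\xi$, put

$$
f_u=\tanh(\xi+b_u),\qquad g_u=\tanh(f_u-1),\qquad r_u=\frac1{(1-f_u^2)(1-g_u^2)}.
$$

At $\xi=\xi_j$, the states of $0^j1u$ and $t_{ju}=0^j1u0$ are $f_u$ and $g_u$. Let $\Delta$ denote the value at $u=0$ minus the value at $u=1$. Define five functions

$$
F=\Big(\Delta r_u,\ \ \Delta(r_ug_u),\ \ \Delta\frac{f_u}{1-f_u^2},\ \ \Delta\frac1{1-f_u^2},\ \ 1\Big)
$$

and a quadratic form in $(\dot a,\dot b_0,\dot b_1)$:

$$
G=\Delta\Big[\frac{g_u(\dot af_u+\dot b_0)^2}{1-f_u^2}+f_u(\dot a\xi+\dot b_u)^2\Big].
$$

There is no $\dot b_0\dot b_1$ term. Let $\Psi(\xi)\in\mathbb R^{10}$ consist of $F$ and the other five coefficients of $G$.

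*The components of $\Psi$ are linearly independent.* A linear relation has the form $R_0-R_1+\gamma_5=0$, where

$$
R_u=\frac{(\gamma_1+\gamma_2g_u)\cosh^2(f_u-1)+\gamma_3f_u+\gamma_4+g_uq_0(f_u)}{1-f_u^2}+f_uq_u(\xi).
$$

Here $q_0,q_1$ are polynomials of degree at most two with the same quadratic coefficient. The relation extends analytically to the complex plane minus a closed countable set.

At $\xi^*=1+i\pi/2$, the function $f_0$ has a pole, whereas $f_1=\coth2$ and $R_1$ is analytic. So $R_0$ is bounded near $\xi^*$. In every neighbourhood of $\xi^*$, the function $f_0$ takes all sufficiently large complex values. These include infinitely many poles of $\tanh(f_0-1)$, and boundedness forces $q_0$ to vanish at them. Hence $q_0=0$. Letting $f_0\to\pm\infty$ through real values gives $\gamma_1\pm\gamma_2=0$, so $\gamma_1=\gamma_2=0$.

The terms in $\gamma_3,\gamma_4$ are entire, so $f_1q_1(\xi)$ is entire. Since $f_1$ has infinitely many poles, $q_1=0$. In what remains, the coefficients of $\exp(\pm2\xi)$ are nonzero multiples of $\gamma_4\pm\gamma_3$. Thus $\gamma_3=\gamma_4=\gamma_5=0$.

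*Choice of the examples.* The $\xi_j$ are distinct and bounded, and $\Psi$ is analytic on $\mathbb R$. A proper subspace of $\mathbb R^{10}$ therefore contains $\Psi(\xi_j)$ for only finitely many $j$. We can thus choose 17 indices, one at a time, so that any ten of the vectors $\Psi(\xi_j)$ are independent.

Put

$$
H_j=\Delta\big[r_u(\xi_j)\nabla^2x_{t_{ju}}\big],
$$

where the Hessian is taken in $(a,b_0,b_1)$. This symmetric matrix has six entries. The 16 equations

$$
\sum_j\lambda_j'\Psi(\xi_j)=0,\qquad\sum_j\lambda_j'H_j=0
$$

have a nonzero solution on our 17 indices. Its support $J$ has at least 11 elements, so the vectors $\Psi(\xi_j)$, $j\in J$, span $\mathbb R^{10}$. Choose $\lambda''$, supported on $J$, with

$$
\sum_j\lambda_j''F(\xi_j)=0,\qquad-2\sum_j\lambda_j''G(\xi_j)=\dot a^2+\dot b_0^2+\dot b_1^2.
$$

Put $\lambda=\lambda'+\varepsilon\lambda''$, with $\varepsilon>0$ small. The examples are the $t_{ju}$ with $j\in J$ and $u\in\{0,1\}$, and we prescribe

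$$
e_{t_{ju}}=(-1)^u\lambda_jr_u(\xi_j).
$$

To realize these residuals, set $c=0$. Fix $C>0$ so small that, for $|s|\le C$, we have $|\tanh s|<1/2$ and both functions $(\tanh s\mp1/2)^2$ have positive second derivative. Take $\tau_t=-\operatorname{sign}e_t$, and determine $w_t>0$ from $\ell_t'(s_t)=e_t$. These weights have positive limits as $\varepsilon\to0$. It remains to verify the conditions of Lemma 5.1.

*Condition (a).* The vector $\nu_\emptyset$ has entries $(-1)^u\lambda_j/(1-f_u^2)$ at the examples. The vector $\nu_1$ has entries $(-1)^u\lambda_j$ at their children. These entries cancel at $0^j1$, so all later $\nu_p$ vanish. The remaining equations in (a) are exactly $\sum_j\lambda_jF(\xi_j)=0$.

*Condition (c).* We have $\delta=C(\nu_\emptyset+\nu_1)$ and $\sigma''/\sigma'=-2\tanh$. Hence $Q=-2C\sum_j\lambda_jG(\xi_j)=\varepsilon CI$.

*Condition (b).* The point is critical, so $\sum_te_t\dot x_t=0$. Writing $\dot\theta=(\dot a,\dot b_0,\dot b_1)$, we obtain

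$$
\ddot E=\sum_t\ell_t''(s_t)\dot s_t^2+\varepsilon C\sum_j\lambda_j''\,\dot\theta^{\mathsf T}H_j\dot\theta.
$$

It suffices to show that the first sum is positive definite at $\varepsilon=0$. The chain rule gives

$$
\dot s_{t_{ju}}=\dot c+\dot Cg_u+C(1-g_u^2)\big[\dot af_u+\dot b_0+(1-f_u^2)(\dot a\xi_j+\dot b_u+\dot\xi_j)\big].
$$

Suppose that all these derivatives vanish. Multiplying by $r_u$ and applying $\Delta$ eliminates $\dot\xi_j$ and leaves

$$
\big(\dot c,\ \dot C,\ C\dot a,\ C\dot b_0,\ C(\dot b_0-\dot b_1)\big)\cdot F(\xi_j)=0\qquad(j\in J).
$$

The $F(\xi_j)$ span $\mathbb R^5$, so the direction is zero. Lemma 5.1 now applies. □

The example weights can be absorbed into the functions $\beta_\pm$. Indeed, the outputs are distinct. On the penalized side we may therefore take $\beta_\tau'(\alpha)=2\alpha\,w_\tau(\alpha)$, where $w_\tau$ is smooth, positive, and equal to $w_t$ near $\sigma(s_t)-y^\tau$. Near our minima this changes $E$ only by a constant.

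The resulting unweighted problem satisfies all the hypotheses of Theorem 5.1 of Gori and Sperduti (2005) for large $n$. Its labels are categorical, zero error is attainable, and no output weight vanishes. The child of each supersource has no other parent, so their pointer equations give $\delta_s=0$ for every supersource $s$. That theorem therefore does not hold as stated. The step that fails is the passage from almost all weights to critical points, through their Lemma 5.2.

When the same strings are written in the pointers, our Theorem 5.2 excludes every suboptimal local minimum for $n\ge N^*$.

## 6 Conclusions

The channel through which information enters a recursive network can decide whether width removes suboptimal local minima. For strings written in the pointers it always does, and the $k$-child generation number gives a sharp bound. For strings written in the labels, no width need suffice. When only the shapes and classes of the graphs are known, peelability is the exact condition.

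These results concern local minima. They do not exclude saddle points or descent to infinity, and they give no bound on training time.

Two questions remain open. The lower bound on the width uses a specially chosen sigmoid, so tanh itself may need fewer units. The example of Section 5.3 uses tuned example weights, and we do not know whether wide first-order tanh networks on strings are unimodal for almost all such weights.
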